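# The cost of identity anonymization against iterated degree knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary of depth $r$ knows the degree of a node, the degrees of its neighbors, and so on for $r$ rounds. We determine, up to absolute constant factors, the worst-case number of edge additions and deletions needed to make an $n$-node graph of maximum degree at most $D\ge2$ $k$-anonymous against this adversary. The result covers every $2\le k\le n$ and every depth, including unbounded depth. For $r\ge2$ it assumes $D\ge\log^{15}(2n/k)$. A polynomial-time algorithm attains the bound.

## 1 Introduction

A social network that is published without names still carries its structure, and the structure around a node can reveal who the node is [1, 11]. A standard defense is to add and delete edges until every individual looks like at least $k-1$ others. Liu and Terzi [12] and Clarkson, Liu and Terzi [4] developed this defense for an adversary who knows degrees. They identified the modeling of stronger adversaries, and the balance between privacy and utility, as the main difficulties that remain.

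A small example shows why degrees are not enough. In the path on five nodes, every degree occurs at least twice. Yet the middle node is the only one with two neighbors of degree two. An adversary can repeat this reasoning, describing each node by the descriptions of its neighbors. We call the number of rounds the *depth* of the adversary. Defending against depth two or more is circular, because an edit that hides one node changes the descriptions of many others. This paper addresses the following question: *How much of a graph must be given up for each additional round of the adversary's knowledge?*

We answer it for the worst case over $n$-node graphs of maximum degree at most $D\ge2$. Deleting every edge costs at most $nD/2$, so $nD$ is the natural scale. Write $N=n/k$ and, for depths above one, assume $D\ge\log^{15}(2N)$. We prove that the cost at depth $r$ is

$$\Theta\left(nD\cdot\min\left\{\frac1{\lambda_r(N)},\ \sqrt{\frac{\log(2n/D)}{\log^*(2N)}}\right\}\right).$$

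Here $\lambda_r(N)$ is the number $x$ for which the tower $x^{x^{\cdots^x}}$ of height $r$ equals $N$. The constants do not depend on $n,k,D$ or $r$. Under the same assumptions, the formula says the following.

- At depth one the cost is $\Theta(kD)$. At depth two it jumps to $\Theta(nD\log\log N/\log N)$, even when $k=2$.
- Every fixed depth can be defeated with $o(nD)$ edits when $k=o(n)$. Each further round replaces $N$ by $\log N$ in the rate.
- For sparse graphs, such as those with $D\le n/\log n$, the saving disappears by depth $\log^*(2N)$. From there on, no method beats the deletion of all edges by more than a constant factor in the worst case.
- For dense graphs, $\Theta(n^2/\sqrt{\log^*(2N)})$ edits are necessary and sufficient to defeat all depths at once.

The algorithm outputs a simple graph on the original nodes in which *every* node is $k$-anonymous. For $r\ge2$ and large $N$, the lower bound holds even if a constant fraction of the nodes may be left unprotected.

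## 2 Related work

Clarkson, Liu and Terzi [4], extending [12], first anonymize the degree sequence and then look for a nearby graph that realizes it. We keep this division into two steps. Their second step is heuristic, while ours always succeeds and has bounded cost. Hartung *et al.* [10] and Bazgan *et al.* [2] study the complexity of degree anonymization under additions and under deletions. Bazgan, Cazals and Chlebíková [3] study edge rotations, and our balancing step is a fractional form of that operation. All of this work concerns depth one.

Hay *et al.* [11] introduced the adversaries considered here, under the name *vertex refinement queries*. Their defense publishes a summary of the graph. The queries are the rounds of color refinement. They therefore also determine everything that a message-passing neural network of the same depth computes from an unlabeled graph [13, 17].

Zhou and Pei [18] and Tai *et al.* [16] give graph-modification methods against knowledge of a neighborhood and of the degrees at the two ends of an edge, respectively. De Jong, van der Loo and Takes [5] compare many adversaries experimentally. They find that limited information with a long reach is especially effective. We know of no earlier result that determines the order of the editing cost at any depth $r\ge2$.

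The closest mathematical work concerns regularity lemmas. Our hard instances follow Gowers [9] in using partitions of rapidly growing size. From Fox and Lovász [7] we take the ideas of letting edge weights perform a stopped random walk and of controlling its steps by singular values. They obtain tower height $\Theta(\varepsilon^{-2})$ for a version of Szemerédi's lemma. Garbe and Hladký [8] obtain height $\Omega(\varepsilon^{-1/3})$ when only the degrees between classes must be nearly equal, which is the kind of condition relevant here. These results concern a single partition of a dense graph, whereas we must track the depth and the density. Our use of entropy in Section 5.2 follows Fox [6] and Moshkovitz and Shapira [14].

## 3 Problem definition

Let $G(V,E)$ be a simple graph with $n$ nodes. We identify a graph with its adjacency matrix. Logarithms written $\log$ have base two, $\log^{(i)}$ is the $i$-fold logarithm, and $\log^*z$ is the least $i$ with $\log^{(i)}z\le1$.

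**Definition 1** ([11]) *The* signature *$H_0(v)$ is the same for all nodes, and $H_{i+1}(v)$ is the multiset of the values $H_i(u)$ over the neighbors $u$ of $v$. The signature $H_\infty(v)$ is the sequence of all $H_i(v)$.*

**Definition 2** *A graph is* $k$-anonymous at depth $r$ *if every value of $H_r$ that occurs in it occurs at $k$ or more nodes.*

Depth one is the $k$-degree anonymity of [4, 12]. As in those papers, signatures are evaluated in the published graph. By induction $H_{i+1}(v)$ determines $H_i(v)$, which gives the following monotonicity property.

**Proposition 1** *A graph that is $k$-anonymous at depth $r$ is $k$-anonymous at every smaller depth.*

Let $\Delta(\widehat G,G)$ be the size of the symmetric difference of the two edge sets.

**Problem 1** (Depth-$r$ Anonymization) *Given $G(V,E)$, $k$ and $r$, find a simple graph $\widehat G(V,\widehat E)$ that is $k$-anonymous at depth $r$ and minimizes $\Delta(\widehat G,G)$.*

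The graph with no edges is always feasible. Let $\mathrm{Cost}_r(n,D,k)$ be the largest optimum over all $n$-node inputs of maximum degree at most $D$. The degrees of $\widehat G$ are not restricted.

**Definition 3** *For $x\ge1$ let $\mathrm{tow}_1(x)=x$ and $\mathrm{tow}_{i+1}(x)=x^{\mathrm{tow}_i(x)}$. For $N\ge1$ let $\lambda_r(N)$ be the unique $x\ge1$ with $\mathrm{tow}_r(x)=N$. Let $\lambda_\infty(N)=1$.*

The value $\lambda_r(N)$ is nonincreasing in $r$. Throughout the paper we write

$$N=\frac nk,\qquad T=\log^*(2N),\qquad L=\log\frac{2n}D,\qquad \rho=\min\Big\{\frac1{\lambda_r(N)},\sqrt{\frac LT}\Big\}.$$

**Theorem 1** *There are absolute constants $c,C>0$ with the following property. Let $2\le k\le n$, $2\le D\le n-1$ and $r\in\{1,2,\dots,\infty\}$. If $r=1$ or $D\ge(\log2N)^{15}$, then*

$$c\,\rho\,nD\ \le\ \mathrm{Cost}_r(n,D,k)\ \le\ C\rho\,nD .$$

*A deterministic polynomial-time algorithm attains the upper bound.*

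For fixed $r\ge2$ we have $\log^{(r-1)}\mathrm{tow}_r(x)\sim x\log x$ as $x\to\infty$. Also $\mathrm{tow}_T(2)\ge2N$, so $\lambda_r(N)\le2$ for $r\ge T$. These two facts give Table 1.

| Depth | Further condition | Order of $\mathrm{Cost}_r(n,D,k)$ |
|---|---|---|
| $r=1$ | none | $kD$ |
| fixed $r\ge2$ | $N\to\infty$ | $nD\,\log^{(r)}N/\log^{(r-1)}N$ |
| $r\ge T$ | $D\le n/2^T$ | $nD$ |
| $r\ge T$ | $D=\Omega(n)$ | $n^2/\sqrt T$ |

Table 1: Special cases of Theorem 1, under its hypotheses.

## 4 Overview of the Approach

To avoid reasoning about signatures that change with every edit, we work with a system of linear conditions that implies anonymity.

A *weighted graph* on a set $U$ is a symmetric matrix $W$ with entries in $[0,1]$. Its diagonal need not be zero. We write $W(v,B)=\sum_{u\in B}W(v,u)$ and $W(A,B)=\sum_{v\in A}W(v,B)$. The norm $\|\cdot\|_1$ is the sum of the absolute values of the entries. An *equipartition* is a partition into classes of exactly equal size.

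**Definition 4** *A* chain *of depth $r$ is a sequence of equipartitions $\mathcal Q_0=\{U\},\mathcal Q_1,\dots,\mathcal Q_r$, each refining or equal to the previous one. A symmetric matrix $W$ is* consistent *with the chain if, for all $i<r$ and $B\in\mathcal Q_i$, the function $v\mapsto W(v,B)$ is constant on every class of $\mathcal Q_{i+1}$.*

**Lemma 1** *In a simple graph that is consistent with a chain of depth $r$, the signature $H_r$ is constant on every class of $\mathcal Q_r$. If $\mathcal Q_r=\mathcal Q_{r-1}$, the same holds for $H_\infty$.*

*Proof.* Suppose $H_i$ is constant on the classes of $\mathcal Q_i$. Two nodes in one class of $\mathcal Q_{i+1}$ have equally many neighbors in each class of $\mathcal Q_i$, so they agree on $H_{i+1}$. If $\mathcal Q_r=\mathcal Q_{r-1}$, the last partition can be repeated indefinitely. $\square$

To get equal class sizes we *set nodes aside*. Suppose that $N\ge4$ and that we want $t\le\sqrt N$ classes. Choose $U\subseteq V$ whose size is the largest multiple of $t$ not exceeding $n-k$. Since $kt\le n/2\le n-k$, we have

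$$|U|/t\ge k\qquad\text{and}\qquad k\le|V\setminus U|\le k+t\le 2n/\sqrt N. \tag{1}$$

We delete all edges at $V\setminus U$. These nodes become isolated, and hence anonymous, at a cost of at most $2nD/\sqrt N$. Two steps remain.

1. Find a chain on $U$ and a consistent weighted graph $W$ close to $G[U]$ (Section 5).
2. Turn $W$ into a simple graph that is consistent with the same chain (Section 6).

Section 7 shows that no method does better in the worst case.

## 5 Signature Anonymization

For a partition $\mathcal Q'$ that refines or equals $\mathcal Q$, define the *deviation*

$$\mathrm{dev}(W;\mathcal Q',\mathcal Q)=\sum_{A\in\mathcal Q'}\sum_{B\in\mathcal Q}\sum_{v\in A}\left|W(v,B)-\frac{W(A,B)}{|A|}\right| .$$

We use two procedures. `Cluster` finds a refinement of small deviation, and `Balance` removes the deviation.

**Lemma 2** (`Cluster`) *Let $W$ be a weighted graph with row sums at most $D$, let $\mathcal Q$ be an equipartition with $t$ classes, and let $x\ge6$ be an integer. Suppose $x^{3t}$ divides the class size. Then each class can be split into $x^{3t}$ equal parts so that the resulting partition $\mathcal Q'$ satisfies $\mathrm{dev}(W;\mathcal Q',\mathcal Q)\le3|U|D/x$.*

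*Proof.* Let the type of $v$ be the vector $(\lfloor xt\,W(v,B)/D\rfloor)_{B\in\mathcal Q}$. Its entries sum to at most $xt$, so there are at most $\binom{xt+t}t\le(6x)^t\le x^{2t}$ types. Sort each class by type and cut it into consecutive parts.

In a part with only one type, each node contributes at most $t\cdot D/(xt)=D/x$. At most a $1/x$ fraction of the parts contain several types, and each of their nodes contributes at most $2D$. $\square$

When $\mathcal Q=\{U\}$ we can do better. Sort the nodes by row sum and cut them into $x$ equal parts. The ranges of the row sums in the parts add up to at most $D$, so

$$\mathrm{dev}(W;\mathcal Q',\{U\})\le|U|D/x. \tag{2}$$

**Lemma 3** (`Balance`) *Given a weighted graph $W$ and partitions $\mathcal Q',\mathcal Q$ as in the definition of deviation, one can compute a weighted graph $W'$ such that $\|W'-W\|_1\le2\,\mathrm{dev}(W;\mathcal Q',\mathcal Q)$ and*

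$$W'(v,B)=W(A,B)/|A|\qquad\text{for all }v\in A\in\mathcal Q'\text{ and }B\in\mathcal Q. \tag{3}$$

*Proof.* Consider a block $A\times B$ whose row sums are not all equal. Take a row $v$ above the mean and a row $v'$ below it, and let $\theta$ be the smaller of their distances from the mean. Then $\sum_{u\in B}(W(v,u)-W(v',u))_+\ge\theta$. We can therefore move total weight $\theta$ from row $v$ to row $v'$, moving at most $(W(v,u)-W(v',u))_+$ within each column $u$. The entries stay in $[0,1]$, and one more row reaches the mean.

Doing this in all blocks gives a matrix $Y$ that satisfies (3) and differs from $W$ by at most the deviation. Weight moved only between rows of the same class. So the column sums of $Y$ over each class of $\mathcal Q$ are those of $W$.

Hence $Y^{\mathsf T}$ has the same row sums over classes as $W$. Apply the procedure to $Y^{\mathsf T}$ and call the result $Z$. Both $Z$ and $Z^{\mathsf T}$ satisfy (3), and $\|Z-W\|_1$ is at most twice the deviation. Take $W'=(Z+Z^{\mathsf T})/2$. $\square$

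Equation (3) has two consequences. First, row sums remain at most $D$. Second, if $C$ is a union of classes of $\mathcal Q$ and $W(\cdot,C)$ is already constant on the classes of $\mathcal Q'$, then $W'(\cdot,C)=W(\cdot,C)$. Thus balancing one level of a chain leaves all earlier levels intact. This removes the circularity described in the introduction.

### 5.1 Bounded depth

Let $2\le r<\infty$ and $\lambda_r(N)\ge96$. Put $x=\lfloor\lambda_r(N)/16\rfloor\ge6$, and define the numbers of classes by

$$t_1=x,\qquad t_i=t_{i-1}\,x^{3i\,t_{i-1}}\quad(2\le i\le r).$$

With $y=16x$ we claim that $16i\,t_i\le\mathrm{tow}_i(y)$. This holds for $i=1$. If it holds for $i$, then

$$t_{i+1}\le y^{4(i+1)t_i}\le y^{8it_i}\le\sqrt{\mathrm{tow}_{i+1}(y)}.$$

Since also $16(i+1)\le y^{8it_i}$, it holds for $i+1$. The display shows that $t_r\le\sqrt N$. Consequently $x\le t_{r-1}\le\log t_r\le\log N$.

Set nodes aside for $t_r$ classes and start from $W=G[U]$. For $i=1,\dots,r$, do the following.

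1. Compute $\mathcal Q_i$ from the current $W$. Use (2) if $i=1$, and `Cluster` with parameter $x^i$ otherwise.
2. Replace $W$ by the output of `Balance` for $(\mathcal Q_i,\mathcal Q_{i-1})$.

Round $i$ changes $W$ by at most $6nD/x^i$. Summing over the rounds, we have the following.

**Proposition 2** *Let $2\le r<\infty$ and $\lambda_r(N)\ge96$. After setting nodes aside, one can compute a chain of depth $r$ and a consistent weighted graph $W$ with $\|W-G[U]\|_1=O(nD/\lambda_r(N))$. All classes have size at least $k$, and $|\mathcal Q_{r-1}|\le\log N$.*

### 5.2 Unbounded depth

Suppose $T$ exceeds a sufficiently large absolute constant. Let $h=\lfloor T/2\rfloor$, $t_0=1$ and $t_{i+1}=t_iT^{3t_i}$, so that $t_h\le\mathrm{tow}_h(T^4)$. For $y\ge4$ we have $\mathrm{tow}_{i+1}(y)^2\le2^{\mathrm{tow}_i(y)^2}$. Therefore $\log^*t_h\le h+\log^*(T^8)\le T-3$, which implies $t_h\le\log N$.

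Set nodes aside for $t_h$ classes. Apply `Cluster` to $G[U]$ with parameter $T$, $h$ times in succession and without balancing. This gives $\mathcal Q_0,\dots,\mathcal Q_h$. Let $G_i$ be obtained by averaging $G[U]$ over each block of $\mathcal Q_i\times\mathcal Q_i$. By the triangle inequality,

$$\mathrm{dev}(G[U];\mathcal Q_i,\mathcal Q_i)\le 3nD/T+\|G_{i+1}-G_i\|_1. \tag{4}$$

Let $S=\|G[U]\|_1\le nD$. We may assume $S>0$. Put $\Phi_i=\sum_{v,u}G_i(v,u)\ln G_i(v,u)$, with $0\ln0=0$. Then $\Phi_0\ge-S\ln(n^2/S)$ and $\Phi_h\le0$. Pinsker's inequality, applied to the distributions $G_{i+1}/S$ and $G_i/S$, gives

$$\Phi_{i+1}-\Phi_i=\sum_{v,u}G_{i+1}(v,u)\ln\frac{G_{i+1}(v,u)}{G_i(v,u)}\ \ge\ \frac{\|G_{i+1}-G_i\|_1^2}{2S}.$$

The function $S^2\ln(2n^2/S)$ increases for $S\le n^2$. So some $i<h$ satisfies $\|G_{i+1}-G_i\|_1^2\le2(nD)^2\ln(2n/D)/h$. Apply `Balance` to $G[U]$ with both partitions equal to this $\mathcal Q_i$. By (4), we obtain the following.

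**Proposition 3** *Let $T$ be sufficiently large. After setting nodes aside, one can compute an equipartition $\mathcal Q$ and a weighted graph $W$ consistent with $(\{U\},\mathcal Q,\mathcal Q)$ such that $\|W-G[U]\|_1=O(nD\sqrt{L/T})$. There are at most $\log N$ classes, each of size at least $k$.*

## 6 Graph Construction

We now remove the weights. The error may depend on the size of the second-to-last partition, which is small. It must not depend on the size of the last one, which can be polynomial in $n$.

### 6.1 The `Realize` algorithm

We use the integrality of bipartite flow polytopes [15]: a nonempty polytope of matrices, defined by integer row sums, integer column sums and integer bounds on the entries, has integral vertices.

**Lemma 4** (`Realize`) *Let $G$ be a simple graph on $U$. Let $W$ be a weighted graph consistent with a chain of depth $r$, and let $t=|\mathcal Q_{r-1}|$. One can compute a simple graph $\widehat G$ that is consistent with the chain and satisfies*

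$$\|\widehat G-G\|_1\le\|W-G\|_1+O(|U|t^4).$$

*Proof.* Let $b=|U|/t$. If $b\le40t^3$, the graph with no edges suffices. Otherwise put $\delta=10t^3/b$ and replace every entry $w$ by $\delta+(1-2\delta)w$. This keeps consistency, costs $O(|U|t^4)$, and places all entries in $[\delta,1-\delta]$. Below, $B$ and $C$ denote classes of $\mathcal Q_{r-1}$.

*Step 1: integer averages.* Form the symmetric $t\times t$ matrix $M(B,C)=W(B,C)/b$. For $0\le i\le r-1$ let $\Gamma_i$ be the $t\times t$ matrix that averages over the classes of $\mathcal Q_i$, and let $\Gamma_{-1}=0$. The matrices $F_i=\Gamma_i-\Gamma_{i-1}$ are mutually orthogonal projections that sum to the identity. Each $tF_i$ is an integer matrix.

Consistency gives $M\Gamma_i=\Gamma_{i+1}M\Gamma_i$ for $i\le r-2$. For a symmetric matrix, these equations say exactly that $F_iMF_j=0$ whenever $|i-j|\ge2$. Equivalently, $M$ is fixed by the map

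$$\Pi(M)=\sum_{|i-j|\le1}F_iMF_j,$$

which is an orthogonal projection for the Frobenius norm.

Round the entries of $M$ symmetrically to nearest multiples of $2t^2$ and apply $\Pi$. The result $M'$ is symmetric, is fixed by $\Pi$, and has even integer entries. Its Frobenius distance from $M$ is at most $t^3$. Add $(M'-M)(B,C)/b$ to every entry of $W$ in the block $B\times C$. The added matrix is consistent, so $W$ remains consistent. Now $W(B,C)=bM'(B,C)$.

*Step 2: integer counts.* Suppose $r\ge2$, and fix $B$ and a class $C'\in\mathcal Q_{r-2}$. Form a table with a row for each $A\in\mathcal Q_r$ inside $B$ and a column for each $C\subseteq C'$. Its entry is the common value of $W(v,C)$ for $v\in A$.

Column $C$ sums to $M'(B,C)$ times the number of rows. Every row sums to $\sum_{C\subseteq C'}M'(B,C)$, because $W(\cdot,C')$ is constant on $B$. All these sums are integers. So each entry can be rounded up or down without changing any of them. If $r=1$, the table has the single column $C=U$, and we preserve only its sum.

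Let $e(v,C)\in[-1,1]$ be the change required in $W(v,C)$. Then $\sum_{v\in B}e(v,C)=0$. For $v\in B$ and $u\in C$, add $(e(v,C)+e(u,B))/b$ to $W(v,u)$. This preserves symmetry and changes $W(v,C)$ by exactly $e(v,C)$. Counts into the classes of earlier partitions are unchanged. Thus $W$ is consistent, every $W(v,C)$ is an integer, and every $W(B,B)$ is even.

*Step 3: the diagonal.* Within each $B$, let $\ell_v=W(v,v)$ and $\ell=\sum_{v\in B}\ell_v$. Set the diagonal to zero, and add

$$\frac{\ell_u+\ell_v}{b-2}-\frac{\ell}{(b-1)(b-2)}$$

to $W(v,u)$ for distinct $u,v\in B$. This preserves all counts $W(v,C)$. Steps 1–3 change each off-diagonal entry by at most $(t^3+2+3)/b\le\delta$. So the entries remain in $[0,1]$, and the total change is $O(|U|t^4)$.

*Step 4: integer entries.* Since $G$ has entries $0$ and $1$, the distance to $G$ is an affine function on matrices with entries in $[0,1]$. For each pair $B\ne C$, minimize it over the blocks that have the same row and column sums as $W$. An optimal vertex is integral.

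Inside a class $B$, minimize the distance over edge weightings of the complete graph on $B$ with the prescribed degrees, and take an optimal vertex. Its fractional edges have linearly independent incidence vectors, and no node meets exactly one of them. So they form node-disjoint odd cycles, on which every weight is $1/2$. The total weight $W(B,B)/2$ is an integer, so the number of cycles is even.

Pair up the cycles. For each pair, choose a node $u$ in one cycle and a node $v$ in the other. The pair $uv$ has weight $0$ or $1$, and we flip it. Then round both cycles alternately, so that the two cycle edges at $u$ and the two at $v$ receive the old weight of $uv$. All degrees are preserved, and the additional cost is $O(b)$ per class.

The result is a simple graph with the same counts $W(v,C)$. It is therefore consistent. $\square$

**Running time.** `Cluster` sorts, `Balance` makes fewer than $|A|$ transfers in a block $A\times B$, and `Realize` solves polynomially many linear programs. There are $O(\log^*n)$ rounds of balancing, and each multiplies the common denominator by at most $2n$. The whole computation takes polynomial time.

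We apply `Realize` to the outputs of Propositions 2 and 3. By Lemma 1 and (1), the results are $k$-anonymous at depth $r$ and at depth $\infty$, respectively. Setting nodes aside and rounding together cost $O(nD/\sqrt N+n\log^4N)$. For $D\ge(\log2N)^5$ this is $O(nD/\log2N)$. That term is absorbed, since $\sqrt T$ and $\lambda_r(N)$, for $r\ge2$, are both $O(\log2N)$.

If $\lambda_r(N)<96$ or $T$ is bounded, deleting all edges meets the corresponding bound. Taking the better of the two outputs proves the following.

**Theorem 2** *Let $2\le r\le\infty$ and $(\log2N)^5\le D\le n-1$. Every $n$-node graph of maximum degree at most $D$ can be made $k$-anonymous at depth $r$ with $O(\rho\,nD)$ edits, in polynomial time.*

The theorem also applies to heavy-tailed degrees, where the maximum degree is the wrong scale.

**Corollary 1** *Let $r\ge2$. Suppose $G$ has average degree $\bar d\ge(\log2N)^5$, and its degrees satisfy $\frac1n\sum_v(\mathbf d(v)/\bar d)^{1+\gamma}\le\beta$ for some $\gamma>0$. Then $O(\beta|E|\,\lambda_r(N)^{-\gamma/(1+\gamma)})$ edits make $G$ $k$-anonymous at depth $r$.*

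*Proof.* Let $D=\min\{n-1,\lceil\bar d\,\lambda_r(N)^{1/(1+\gamma)}\rceil\}$. If $D<n-1$, reduce the maximum degree to $D$ by deleting at most $\sum_v(\mathbf d(v)-D)_+\le\beta n\bar d\,(\bar d/D)^\gamma$ edges. Then apply Theorem 2, noting that $\beta\ge1$. $\square$

### 6.2 Restriction to depth one

**Proposition 4** *For $2\le k\le n$ and $D\ge2$, every graph of maximum degree at most $D$ can be made $k$-anonymous at depth one with $O(kD)$ edits, in polynomial time.*

*Proof.* If $n<2k$, delete all edges. Otherwise isolate between $k$ and $2k-1$ nodes so that $k$ divides the number remaining. Use (2) with classes of size $k$, then `Balance`, then `Realize` with $t=1$. The cost is $O(kD+n)$, which suffices if $n\le100kD$.

If $n>100kD$, we proceed differently. Greedily add a matching of $10kD$ new edges. Sort the nodes by degree and cut them into groups of between $k$ and $2k-1$ nodes. Give each group its largest degree as a target. If the targets have odd sum, raise the target of one group of odd size by one. All targets are at most $D+2$, and the total deficit is even and at most $4kD$.

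While a deficit remains, take two units of it, at nodes $u$ and $v$ that may coincide. Choose a remaining matching edge $u'v'$ that avoids $u$, $v$ and their neighbors, and replace it by $uu'$ and $vv'$. Such an edge exists, since at most $2kD$ matching edges have been used and at most $2(D+3)$ are excluded. The total cost is at most $16kD$. $\square$

For $r=1$ we have $\rho=\Theta(1/N)$. This completes the upper bound of Theorem 1.

## 7 Hard Instances

We first dispose of depth one and of bounded $N$.

**Lemma 5** *For $2\le k\le n$, $2\le D\le n-1$ and every $r\ge1$, we have $\mathrm{Cost}_r(n,D,k)\ge kD/40$.*

*Proof.* Take $a=\max\{1,\lfloor k/4\rfloor\}$ hubs of degree $h=\min\{D,n-a\}$, and spread their edges evenly over the other nodes. Those nodes have degree at most $h/2$. In an anonymized graph, every degree class contains at least as many non-hubs as hubs, because $a\le k/2$. So the hubs can be matched to distinct non-hubs of the same new degree. The degrees therefore change by at least $ah/2$ in total, which takes at least $ah/4\ge kD/40$ edits. $\square$

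From now on $r\ge2$ and $D\ge(\log2N)^{15}$. Fix

$$\eta=10^{-3},\qquad c_0=\eta^2/10.$$

Choose a sufficiently large absolute constant $C_1$, and then a sufficiently large $N_0$. Since $\rho\le1$, Lemma 5 lets us assume $N\ge N_0$. Let $m$ be the power of two with $C_1/\rho\le m<2C_1/\rho$, and put $\alpha=1/m$. Since $\lambda_r(N)\le\lambda_2(N)=o(\log N)$ and $T=o(\log N)$, we have $C_1\le m\le\log N$.

We build a bipartite graph with hidden partitions $\mathcal P_1,\dots,\mathcal P_s$ on alternating sides. Degrees reveal $\mathcal P_1$, and neighbor counts in the classes of $\mathcal P_{i-1}$ reveal $\mathcal P_i$. The main task is to show that the damage done by edits does not accumulate from one level to the next.

### 7.1 The partitions

Take disjoint node sets $X$ and $Y$, where $|X|$ is the power of two in $(n/10,n/5]$ and $|Y|=4|X|$. All other nodes will be isolated. Let $S_i=X$ for odd $i$ and $S_i=Y$ for even $i$.

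We choose the numbers of classes backwards. Let $u_0$ be the power of two in $[4N,8N)$, and let $u_{j+1}$ be the least power of two that is at least $(\log u_j)^8$. Stop at the first $j$ with

$$u_j\le t^*:=2^{(m\log m)/100},$$

and put $s=j+2$. Set $t_1=m$, $t_i=u_{s-i}$ for $2\le i<s$, and $t_s=\min\{u_0,|S_s|\}$.

**Lemma 6** *The process stops, and the following hold.*

- *(a) $s\le r$ and $s\le T$. In particular, $s\alpha^2\le L/C_1^2$.*
- *(b) $t_2\le t^*$, $t_{s-1}\le2(\log8N)^8$ and $kt_s\ge2|S_s|$.*
- *(c) If $s\ge3$, then $t_{i+1}\ge t_i^4$ for $1\le i<s$, and $\log t_{i+1}\le t_i^{1/8}$ for $2\le i<s$.*

*Proof.* Suppose $4\le x\le m/2000$, $q\ge2$ and $\mathrm{tow}_q(x)\ge N$. Write $\tau_i=\mathrm{tow}_i(x)$. Then $u_0\le\tau_q^{20}$. If $u_j\le\tau_{i+1}^{20}$ with $i\ge2$, and the process continues, then

$$u_{j+1}\le2(20\tau_i\log x)^8\le2\tau_i^{16}\le\tau_i^{20}.$$

Since $\tau_2^{20}=2^{20x\log x}\le t^*$, the process stops with $s\le q$. Apply this with $(x,q)=(4,T)$ and, for finite $r$, with $(x,q)=(\max\{4,\lambda_r(N)\},r)$. Together with $m\ge C_1\sqrt{T/L}$, this gives (a).

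Part (b) follows from the definitions, using $m\le\log N$ and $k\ge2$.

For (c), let $2\le i<s$ and $u=u_{s-i-1}>t^*$. Then $u/40\le t_{i+1}\le u$ and $(\log u)^8\le t_i\le2(\log u)^8$. Both claims for this $i$ follow because $t^*$ is large. Finally, $t_2\ge(\log t^*)^8\ge m^4$. $\square$

All $t_i$ are powers of two. We can therefore choose equipartitions $\mathcal P_i$ of $S_i$ into $t_i$ classes such that $\mathcal P_i$ refines $\mathcal P_{i-2}$ for $i\ge3$.

### 7.2 The weights

We define positive functions $W_1,\dots,W_s$ on pairs with one node on each side. The order of the two arguments does not matter. In this section $\mathbb E_u$ is the average over the side opposite to $v$, and $(Fg)(v)=\mathbb E_uF(v,u)g(u)$.

**Level 1.** For $v$ in the $j$-th class of $\mathcal P_1$, let

$$W_1(v,u)=1+\frac{j-(m+1)/2}{10m}.$$

These values lie in $[0.95,1.05]$, have mean one, and are spaced $\alpha/10$ apart.

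**Level 2.** Greedy selection (the Gilbert–Varshamov bound) gives a set of at least $2^{m/8}$ vectors in $\{-1,1\}^{\mathcal P_1}$ at pairwise Hamming distance at least $m/4$. Let $J=\lfloor(\log m)/3\rfloor$, and consider the sums $\sum_{j=1}^J8^{-j-1}\mathbf c_j$ with each $\mathbf c_j$ in this set. There are at least $2^{mJ/8}\ge t^*$ of them.

Assign distinct sums to the classes of $\mathcal P_2$, and subtract the mean of the assigned vectors. Let $\sigma_v$ be the resulting vector for the class of $v\in Y$. Its entries have absolute value at most $1/28$. For $u\in B\in\mathcal P_1$ put

$$W_2(v,u)=W_1(v,u)+\sigma_v(B)\in[0.9,1.1].$$

Let $v,v'$ lie in different classes of $\mathcal P_2$, and let $f=W_2(v,\cdot)-W_2(v',\cdot)$. Suppose their sums first differ at index $j$, and put $a=2\cdot8^{-j-1}$. Later indices contribute at most $a/7$ to any coordinate of the difference. Hence

$$a\ge\alpha/4,\qquad \mathbb E|f|\ge\tfrac3{14}a,\qquad\max|f|\le\tfrac87a. \tag{5}$$

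**Levels $i\ge3$.** Put $K=4n/D$. The function $W_{i-1}$ is constant on each block $A\times B$ with $A\in\mathcal P_{i-2}$ and $B\in\mathcal P_{i-1}$. Let $w_{AB}$ be this value if it is at most $K$. Otherwise let $w_{AB}=0$, and call the block *frozen*.

Index the classes of $\mathcal P_i$ inside $A$ by $z\in\mathbb F_2^\ell$, where $2^\ell=t_i/t_{i-2}$. For each $A$, choose distinct nonzero vectors $g_B\in\mathbb F_2^\ell$ such that every $z\ne0$ satisfies

$$\frac1{t_{i-1}}\sum_{B:\ z\cdot g_B=1}w_{AB}\ \ge\ \frac1{2t_{i-1}}\sum_Bw_{AB}-\frac1{10}. \tag{6}$$

For $v$ in class $z$ of $A$ and $u\in B$, define

$$Z_i(v,u)=\alpha\,w_{AB}(-1)^{z\cdot g_B},\qquad W_i=W_{i-1}+Z_i.$$

Every $W_i$ has mean one and satisfies $0<W_i\le\min\{2^i,2K\}$. A frozen entry never changes again.

To see that the vectors exist, choose them independently and uniformly, and write $t=t_{i-1}$. By Lemma 6(c), $t\ge m^{4^{i-2}}$. By Hoeffding's inequality, (6) fails for a given $z$ with probability at most $\exp(-t/(50\cdot4^i))\le e^{-\sqrt t}$. There are at most $2^{t^{1/8}}$ values of $z$. A zero or repeated vector occurs with probability at most $t^2/2^\ell\le1/t$. The total failure probability is below one.

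**Lemma 7** *The mean of $W_s\mathbf 1[W_s>K]$ over $X\times Y$ is at most $4/C_1^2$.*

*Proof.* Let $\psi_i=W_i\ln(W_i/W_2)-W_i+W_2$. Then $\psi_i\ge0$ and $\psi_2=0$. On each block $A\times B$ at level $i$, the function $W_2$ is constant and the two signs occur equally often. So the mean of $\psi$ on the block increases by

$$\tfrac12w_{AB}\big((1+\alpha)\ln(1+\alpha)+(1-\alpha)\ln(1-\alpha)\big)\le\alpha^2w_{AB}.$$

Hence the mean of $\psi_s$ is at most $s\alpha^2\le L/C_1^2$. Where $W_s>K$, we have $\psi_s\ge W_s(\ln(K/1.1)-1)\ge W_sL/4$. $\square$

### 7.3 The graph

We need to know that later levels, and the passage to a simple graph, add little noise to the counts used at level $i$. For a function $F$ on pairs and a family $\mathcal B$ of disjoint subsets of the side opposite to $v$, let

$$\nu_v(F,\mathcal B)=\sum_{B\in\mathcal B}|(F\mathbf 1_B)(v)|.$$

Let $\|F\|_{(t)}$ be the maximum of $\mathbb E_v\,\nu_v(F,\mathcal B)$ over both sides for $v$ and all families of at most $t$ sets. This quantity satisfies the triangle inequality and is nondecreasing in $t$.

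Put $p=D/(20|Y|)$ and $e_0=p|X||Y|\ge nD/200$. Note that $pW_s\le2Kp<1$.

**Lemma 8** *There is a bipartite graph $G_0$ between $X$ and $Y$ such that the functions $R_i=G_0/p-W_i$ satisfy*

$$\sum_{i=2}^s\|R_i\|_{(t_{i-1})}\le2\alpha^2. \tag{7}$$

*Moreover,*

$$\sum_{j=3}^s\|Z_j\|_{(1)}\le\alpha^2. \tag{8}$$

*Proof.* Let $\varphi$ be a function on $S_{j-1}$ with class averages $\bar\varphi_B$. The characters $z\mapsto(-1)^{z\cdot g_B}$ are orthonormal. So for each $A\in\mathcal P_{j-2}$,

$$\mathbb E_{v\in A}(Z_j\varphi)(v)^2=\frac{\alpha^2}{t_{j-1}^2}\sum_Bw_{AB}^2\bar\varphi_B^2\le\frac{\alpha^24^j}{t_{j-1}}\,\mathbb E\varphi^2.$$

Thus $Z_j$ has operator norm at most $\alpha2^j/\sqrt{t_{j-1}}$ for the mean-square norms, and so does its adjoint. For $t$ disjoint sets, the square roots of their relative sizes sum to at most $\sqrt t$. Hence $\|Z_j\|_{(t)}\le\alpha2^j\sqrt{t/t_{j-1}}$. By Lemma 6(c),

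$$\sum_{2\le i<j\le s}\|Z_j\|_{(t_{i-1})}\le\alpha\sum_{j=3}^sj2^j\,t_{j-1}^{-3/8}\le\alpha\sum_{j\ge3}j2^j\,m^{-(3/8)4^{j-2}}\le\alpha^2. \tag{9}$$

This implies (8).

Now include each pair in $G_0$ independently with probability $pW_s$, and let $t=t_{s-1}$. The quantity $e_0\|R_s\|_{(t)}$ is the maximum of

$$\sum_v\sum_{B\in\mathcal B}\pm\sum_{u\in B}(G_0-pW_s)(v,u)$$

over at most $2^{3nt}$ choices of side, family and signs. Each such sum has independent centered terms bounded by one, with total variance at most $e_0$. By Bernstein's inequality, it exceeds $\theta e_0$ with probability at most $\exp(-\theta^2e_0/3)$ for $0<\theta\le1$.

Take $\theta=\alpha^2/s$. The union bound succeeds when $D\ge1800\,m^4s^2t$. This holds, because $m^4s^2t\le2(\log8N)^{14}$ and $N$ is large. So some outcome has $\|R_s\|_{(t)}\le\alpha^2/s$. Since $R_i=R_s+\sum_{j>i}Z_j$, inequality (7) follows from (9). $\square$

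A node $v$ with opposite side $S'$ has degree at most $p|S'|(1.1+|(R_2\mathbf 1)(v)|)$ in $G_0$, and $p|S'|\le D/20$. By (7), the degrees exceed $D$ by at most $4\alpha^2e_0$ in total. Delete at most that many edges to obtain a graph $G$ of maximum degree at most $D$. This is our hard instance.

### 7.4 Re-identification after editing

Let $\widehat G$ be any graph with $\Delta(\widehat G,G)\le c_0\alpha e_0/2$. Since $\alpha\le1/C_1$, we have $\Delta(\widehat G,G_0)\le c_0\alpha e_0$. All signatures below are taken in $\widehat G$.

For $v\in X\cup Y$ with opposite side $S'$, let $\mathrm{ed}(v)$ be the number of pairs at $v$ on which $\widehat G$ and $G_0$ differ, divided by $p|S'|$. Its average over either side is at most $2c_0\alpha$.

**Lemma 9** *One can mark at most an $\eta$ fraction of each side as* bad *so that the remaining,* good*, nodes of $X\cup Y$ satisfy the following.*

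- *(a) Good nodes have degree at least $0.8p|X|$ in $\widehat G$, and good nodes on different sides have different degrees.*
- *(b) For $1\le i\le s$, good nodes of $S_i$ with equal $H_i$ lie in the same class of $\mathcal P_i$.*

*Proof.* We mark nodes in $s$ rounds. Property (b) for level $i$ is established in round $i$, and later marking cannot destroy it.

*Round 1.* Mark $v\in X\cup Y$ if any of the following holds:

1. $\mathrm{ed}(v)>\eta\alpha$;
2. $|(R_2\mathbf 1)(v)|>\eta\alpha$;
3. $\mathbb E_uW_s(v,u)\mathbf 1[W_s(v,u)>K]>\eta$;
4. $\sum_{j\ge3}|(Z_j\mathbf 1)(v)|>\eta$.

By Markov's inequality, rule 1 marks at most an $\eta/5$ fraction of each side. By Lemmas 7 and 8, rules 2–4 mark an $O(1/C_1)$ fraction.

A good node with opposite side $S'$ has degree within $2\eta\alpha p|S'|$ of $p|S'|\,(W_2\mathbf 1)(v)$. Since $W_2\in[0.9,1.1]$ and $|Y|=4|X|$, this gives (a). For $v\in X$, the value $(W_2\mathbf 1)(v)$ is the level-1 weight of $v$, because the vectors $\sigma$ have mean zero. These weights are spaced $\alpha/10>4\eta\alpha$ apart. This gives (b) for $i=1$.

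*Round $i\ge2$.* Let $O$ be the current set of bad nodes in $S_{i-1}$. By induction, $|O|\le\eta|S_{i-1}|$. For $B\in\mathcal P_{i-1}$, let $B^*$ be the set of all nodes of $V$ that share their $H_{i-1}$ value with some node of $B\setminus O$. By (b) for level $i-1$, these sets are disjoint. Let $\mathcal B=\{B^*\cap S_{i-1}:B\in\mathcal P_{i-1}\}$. Mark $v\in S_i$ if either of the following holds:

5. $\nu_v(R_i,\mathcal B)>\eta\alpha$;
6. $(W_{i-1}\mathbf 1_O)(v)>3\eta$.

By (7), rule 5 marks at most a $2\alpha/\eta$ fraction of each side over all rounds together.

We also bound rule 6 for all rounds together. Suppose it marked $v\in S_i$ in some round $j\le i$. Bad sets only grow and weights are positive, so $(W_{j-1}\mathbf 1_O)(v)>3\eta$ holds for the *current* set $O$ as well. Since $W_1,W_2\le1.1$, this forces $\sum_{l\ge3}|(Z_l\mathbf 1_O)(v)|>\eta$. By (8), at most an $\alpha^2/\eta$ fraction of $S_i$ has this property. The bad fraction after round $i$ is therefore at most $\eta/5+O(1/C_1)\le\eta$, with a constant independent of $i$.

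It remains to prove (b) for level $i$. Let $v,v'\in S_i$ be good, with $H_i(v)=H_i(v')$. They have equally many $\widehat G$-neighbors in each $B^*$. The function $f=W_i(v,\cdot)-W_i(v',\cdot)$ is constant on each $B\in\mathcal P_{i-1}$. Let $\xi$ equal the sign of this constant on $B^*$, and zero outside all the sets $B^*$.

The sums of $\xi$ over the $\widehat G$-neighbors of $v$ and of $v'$ are equal. After division by $p|S_{i-1}|$, passing from $\widehat G$ to $G_0$ changes each sum by at most $\eta\alpha$, by rule 1. Passing from $G_0$ to $pW_i$ changes each by at most $\eta\alpha$ more, by rule 5. Hence $|\mathbb E_uf(u)\xi(u)|\le4\eta\alpha$. On $S_{i-1}\setminus O$ we have $f\xi=|f|$, so

$$\mathbb E|f|-2\,\mathbb E\big(|f|\mathbf 1_O\big)\le4\eta\alpha. \tag{10}$$

Suppose $v$ and $v'$ lie in different classes of $\mathcal P_i$. If $i=2$, then by (5) the left side of (10) is at least $a(\frac3{14}-\frac{16}7\eta)\ge\alpha/20$. This is a contradiction.

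If $i\ge3$, the two nodes also agree on $H_{i-2}$. By (b) they lie in one class $A\in\mathcal P_{i-2}$, with indices $z\ne z'$. Their rows in $W_{i-1}$ cancel exactly. So $|f|=2\alpha w_{AB}$ on the classes $B$ with $(z-z')\cdot g_B=1$, and $f=0$ on the others.

By rule 4, $(W_{i-1}\mathbf 1)(v)\ge0.9-\eta$. By rule 3, frozen entries account for at most $\eta$ of this. The average of $w_{AB}$ over $B$ is thus at least $0.8$, and (6) gives $\mathbb E|f|\ge0.6\alpha$. Rule 6 gives $\mathbb E(|f|\mathbf 1_O)\le6\eta\alpha$. Again (10) fails. $\square$

We now count the exposed nodes. Let $S=S_s$, and consider the values of $H_s$ taken by good nodes of $S$. By Lemma 9(a), a node with such a value is of one of three kinds:

- a node of $S$;
- a bad node of the other side, of which there are at most $4\eta|S|$;
- a node outside $X\cup Y$ that has gained at least $0.8p|X|$ edges, of which there are at most $2c_0\alpha e_0/(0.8p|X|)\le\eta|S|$.

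So at most $(1+5\eta)|S|/k$ of these values occur $k$ or more times. By Lemma 6(b), this number is at most $(1+5\eta)t_s/2$. By Lemma 9(b), each value is taken by at most $|S|/t_s$ good nodes of $S$. Therefore at least

$$\Big(1-\eta-\frac{1+5\eta}2\Big)|S|\ \ge\ \frac n{25}$$

nodes have an $H_s$ value that occurs fewer than $k$ times. Since $s\le r$ and $\alpha e_0=\Omega(\rho\,nD)$, we have proved the following.

**Theorem 3** *There are absolute constants $c>0$ and $N_0$ with the following property. Let $k\ge2$, $N\ge N_0$, $2\le r\le\infty$ and $(\log2N)^{15}\le D\le n-1$. Then there is an $n$-node graph of maximum degree at most $D$ such that, after any $c\rho\,nD$ or fewer edits, at least $n/25$ nodes have a depth-$r$ signature that occurs fewer than $k$ times.*

Theorem 3 and Lemma 5 give the lower bound of Theorem 1, and complete its proof.

## 8 Conclusions

We determined the worst-case cost of $k$-anonymity against each level of the vertex-refinement hierarchy, up to absolute constants. For depths above one, the result assumes a degree bound that is at least polylogarithmic in $n/k$. The two-step method designed for degrees extends to all depths, once degree groups are replaced by a chain of partitions, and it is optimal in this worst-case sense. The cost, however, changes sharply after depth one. Hiding degrees takes a $k/n$ fraction of the edge budget $nD$, while hiding the degrees of neighbors can take a $\log\log N/\log N$ fraction.

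Our results are asymptotic, and we have not optimized the constants or the exponent 15. We make no claim about smaller degree bounds at depths above one. The algorithm matches the worst-case cost, and it need not be near-optimal on an individual input. It remains to determine the cost for bounded degrees, and to learn which properties of real networks allow anonymization well below the worst case.
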